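\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofend}{\hfill$\square$\par\medskip}

\title{Which Penalties Induce an Aggregation Rule\\ in Preference Dynamics on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

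\begin{abstract}
Agents that tune their policies to private rewards, under a KL penalty towards
the agents they observe, generically end on one response, whatever their
initial policies. We ask which other penalties give a limit that is independent
of the start, and whether any of them preserves minority responses. The
penalties considered are analytic sums over responses that are unaffected by
cloning a response, pull an agent towards those it observes, and keep its policy
interior. Among them, only positive combinations of KL divergences admit at most
one limit on every network for almost all rewards. A penalty in this class that
defines a rule on all directed networks therefore forces collapse onto a single
response. On reversible networks exactly two families of $f$-divergences in the
class have the property: those with $f'(1/t)=-f'(t)$, whose only possible limit
is the KL winner, and the symmetric ones. When agents instead hold preference
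kernels and train by self-play, no penalty in the class has the property on every
network, and the symmetric $f$-divergences are the only $f$-divergences in the
class that have it on every reversible one. For the Hellinger, Jensen--Shannon and
Jeffreys divergences on a reversible network, every agent's last iterate
converges from every interior start, for all rewards, kernels and temperatures.
The limit is a rule with the same weights as under KL, and it can keep several
responses.
\end{abstract}

\noindent\textbf{Keywords:} AI alignment, preference aggregation, $f$-divergences,
maximal lotteries, last-iterate convergence, social learning

\section{Introduction}
\label{sec:intro}

Suppose that several models are each trained on their own preference data, and
that each is penalised for straying from the models it observes. Their
preferences are then combined although no one has specified how.
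\citet{vojnovic2026} identified the result when the penalty is the KL divergence.
With fixed rewards $r_v$, all agents converge to the maximiser of
$\sum_v(\pi_v/\beta_v)r_v(y)$, provided it is unique. Here $\pi$ is the
stationary distribution of the attention matrix and $\beta_v$ is the temperature
of agent $v$.

This conclusion has a welcome feature and an unwelcome one. The limit does not
depend on the initial policies, and for that reason it can be called an
aggregation rule. But the limit is a single response, so an agent that is
outweighed loses its preferred response even from its own policy. A common remedy
for such loss of diversity is to change the divergence \citep{wang2024}, and
implementations sometimes change it implicitly \citep{vojnovic2025}. This paper
determines which changes leave the network with a rule at all. Within a broad
class of penalties, the two features cannot be separated on directed networks.
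On reversible networks they can, and we identify the divergences that do it.

\subsection{The dynamics}

Agent $v$ holds a distribution $q_{v,t}$ over responses and gives attention
$a_{vu}$ to agent $u$. With rewards, a round is
\[
  q_{v,t+1}=\arg\max_p\bigl\{\E_p\,r_v-\beta_v\,\Omega_v(p;\bq_t)\bigr\},
\]
where the \emph{penalty} $\Omega_v$ depends on the current policies of the agents
that $v$ observes. The choice $\Omega_v=\sum_ua_{vu}\KL(p\|q_u)$ is case~(I) of
\citet{vojnovic2026}. We allow any penalty that is \emph{admissible} in the sense
of Definition~\ref{def:adm}. Examples are weighted sums of Hellinger,
Jensen--Shannon or Jeffreys divergences, KL in the opposite direction, and KL
towards the neighbours' arithmetic mixture. We also treat agents that hold a
preference kernel instead of a reward. Such an agent trains by self-play, so its
new policy is the regularised Nash policy of its own kernel.

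We call the dynamics \emph{determinate} if, for almost all preference data, all
convergent trajectories with interior starts have the same limit. This asks
little of a rule, since it does not even require convergence.

\subsection{Three penalties on one small instance}
\label{sec:instance}

Take three agents with $a_{vu}=\tfrac13$ and $\beta_v=1$, and rewards
\[
  r_1=(\tfrac13,\,-1,\,0.02),\qquad r_2=(0,\,0,\,-0.045),\qquad
  r_3=(-1,\,\tfrac13,\,0.02).
\]
Under $\KL(p\|q_u)$ the third response wins from every interior start. Under
$\KL(q_u\|p)$ there are two attracting limits (Example~\ref{ex:check}). One is
unanimity on the third response. In the other the third response is extinct, and
the agents put masses $z=(\tfrac34,\tfrac12,\tfrac14)$ on the first and $\one-z$
on the second.

The cause is that an agent's influence over a response now depends on how that
response is spread across the network. We define a \emph{local influence}
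$\nu(z)$ that measures this. On this instance it is as follows.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
\emph{Divergence} & $\nu(z)$ & $\nu(\one-z)$ & $\nu(\one)$\\
\midrule
$\KL(p\|q_u)$ & $(1,1,1)/3$ & $(1,1,1)/3$ & $(1,1,1)/3$\\
Hellinger & $(3,2,1)/6$ & $(1,2,3)/6$ & $(1,1,1)/3$\\
$\KL(q_u\|p)$ & $(9,4,1)/14$ & $(1,4,9)/14$ & $(1,1,1)/3$\\
\bottomrule
\end{tabular}
\end{center}
In the last row the middle agent counts for $\tfrac13$ when the third response
tries to enter, and for $\tfrac27$ when either of the others does. Its dislike of
the third response is enough to keep that response out, but not enough to remove
it. This cannot be arranged in the first two rows, where $\nu(\one)$ lies between
$\nu(z)$ and $\nu(\one-z)$. Our classification comes from showing that this
betweenness is necessary for determinacy, and then solving it as a functional
equation.

\subsection{Summary of results}

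The table lists the admissible penalties that are determinate.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
& \emph{Rewards} & \emph{Kernels, self-play}\\
\midrule
On every network, among all admissible penalties & KL type & none\\
On every reversible network, among $f$-divergences & odd or symmetric & symmetric\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \emph{Arbitrary attention} (Section~\ref{sec:directed}). An admissible
penalty is determinate for rewards on every network if and only if it is a
positive combination of the divergences $\KL(p\|q_u)$
(Theorem~\ref{thm:main}). It then collapses onto one response for almost all
rewards. Every other admissible $f$-divergence fails on almost every attention
matrix with at least three agents, for an open set of rewards on at most three
responses (Theorem~\ref{thm:generic}).

\item \emph{Reversible attention} (Section~\ref{sec:reversible}). Two families of
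admissible $f$-divergences are determinate for rewards on every reversible
network (Theorem~\ref{thm:rev}). The \emph{odd} ones, with $f'(1/t)=-f'(t)$,
include KL and select its winner. The \emph{symmetric} ones are determinate for
kernels too.

\item \emph{Symmetric divergences} (Section~\ref{sec:sym}). On a reversible
network with rewards, these maximise $\pi_v/\beta_v$-weighted welfare less a cost
of disagreement (Theorem~\ref{thm:rule}). With kernels, no lottery defeats the
agents' limiting policies in the $\pi_v/\beta_v$-weighted comparison
(Proposition~\ref{prop:guar}). If $tf''(t)$ is strictly decreasing, as it is for
the Hellinger, Jensen--Shannon and Jeffreys divergences, every interior
trajectory converges, for all data and at all temperatures
(Theorem~\ref{thm:conv}).
\end{itemize}

\subsection{Relation to prior work}

The model and the weights $\pi_v/\beta_v$ come from \citet{vojnovic2026}, where
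the KL penalty is a modelling assumption. Theorem~\ref{thm:main} is a converse to
the main result for rewards there: it derives the penalty from the requirement
that a rule exist. For heterogeneous kernels, the collective guarantee that holds
unconditionally in that paper concerns a time average and has a slack. Its
conclusion asks whether a collective rule is compatible with last-iterate
convergence. Theorem~\ref{thm:conv} shows that it is on reversible networks. The
dynamics that achieve this use a symmetric penalty and self-play, and so differ
from both case~(III) and the network version of Nash-MD proposed there.

\subsection{Organisation}

Section~\ref{sec:model} defines the dynamics and gives the necessary condition
behind the classification. Sections~\ref{sec:directed} to~\ref{sec:sym} state the
results. Section~\ref{sec:related} discusses the literature and
Section~\ref{sec:conclusion} lists what remains open. All proofs are in
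Appendix~\ref{app:proofs}.

\section{The Model}
\label{sec:model}

\subsection{Networks and penalties}

A \emph{network} has a set $V$ of $n\geq2$ agents. Each agent $v$ has an ordered
list $N_v$ of distinct agents that it observes, possibly including itself, and
positive weights $a_v=(a_{vu})_{u\in N_v}$ summing to one. We set $a_{vu}=0$ for
other $u$ and assume throughout that $A=(a_{vu})$ is primitive, so $A^m>0$ for
some $m$. Its stationary distribution is $\pi$. The network is \emph{reversible}
if $c_{vu}=\pi_va_{vu}$ is symmetric in $u$ and $v$.

The set $\Y$ of responses is finite. A \emph{profile} is
$\bq=(q_v)_{v\in V}\in\Delta(\Y)^n$, and $\bq(y)\in\R^n$ lists the masses that the
agents put on $y$. Logarithms, exponentials and inequalities of vectors are taken
entrywise.

\begin{definition}[Admissible penalty]
\label{def:adm}
A \emph{penalty} assigns to each $k\geq1$ and each positive probability vector
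$a\in\R^k$ a function $\varphi_a(p;q_1,\dots,q_k)$ on $(0,\infty)^{1+k}$. Agent
$v$ pays
\[
  \Omega_v(p;\bq)=\sum_y\varphi_{a_v}\bigl(p(y);(q_u(y))_{u\in N_v}\bigr).
\]
The penalty is \emph{admissible} if every $\varphi_a$ satisfies the following.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item It is real analytic and homogeneous of degree one.
\item $\partial^2\varphi_a/\partial p\,\partial q_j<0$ for every $j$.
\item $\partial\varphi_a/\partial p\to-\infty$ as $p\downarrow0$, for fixed
$q_1,\dots,q_k$.
\end{enumerate}
\end{definition}

Homogeneity says that the penalty does not change when a response is split into
two paraphrases, in the same proportion in every policy. Condition~(ii) says that
a response becomes cheaper when an observed agent uses it more. Condition~(iii)
keeps policies interior. Adding to $\varphi_a$ a constant multiple of $p$, or a
function of the $q_j$ alone, has no effect on the dynamics. We identify such
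penalties and normalise by $\partial_p\varphi_a(1;1,\dots,1)=0$.

A penalty is of \emph{KL type} if $\Omega_v=\sum_{u\in N_v}w_{vu}\KL(p\|q_u)$,
with positive coefficients that depend only on $a_v$. An \emph{admissible
$f$-divergence} is the penalty
\[
  \Omega_v=\sum_ua_{vu}D_f(p\|q_u),\qquad
  D_f(p\|q)=\sum_yq(y)f\bigl(p(y)/q(y)\bigr),
\]
where $f$ is analytic on $(0,\infty)$, $f''>0$, $f(1)=f'(1)=0$ and
$f'(0+)=-\infty$. For such a penalty we write $g(s)=f'(e^s)$. The function $g$ is
linear exactly when $D_f$ is a multiple of $\KL$.

\subsection{The update rule}

Agent $v$ has a temperature $\beta_v>0$, a reward $r_v\in\R^\Y$ and a preference
kernel $P_v$, a matrix with entries in $[0,1]$ and $P_v+P_v^\top=\one\one^\top$.
Put
\[
  \rho_v=r_v/\beta_v,\qquad K_v=(P_v-\tfrac12\one\one^\top)/\beta_v,\qquad
  \sigma_v(p)=\rho_v+K_vp .
\]
From an interior profile $\bq_t$, every agent moves to the policy satisfying
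\begin{equation}\label{eq:update}
  q_{v,t+1}=\arg\max_p\bigl\{\ip{p}{\sigma_v(q_{v,t+1})}-\Omega_v(p;\bq_t)\bigr\}.
\end{equation}
If $K_v=0$ this is regularised reward maximisation. If $\rho_v=0$ it is the
regularised Nash policy of \citet{munos2024}, with $\Omega_v$ as the regulariser.

We call $(\rho,K)$ the \emph{data}. Any vectors $\rho_v$ and skew matrices $K_v$
occur for suitable temperatures. Statements \emph{for rewards} refer to the space
of data with $K=0$, and statements \emph{for kernels} to the space of all data.
It makes no difference if the latter is restricted to $\rho=0$. Indeed
$(\rho_v,K_v)$ and $(0,K_v+\rho_v\one^\top-\one\rho_v^\top)$ give the same
dynamics, and this reduction is a linear surjection.

For $\xi\in\R$ and $x\in\R^n$ define the marginal penalty
\[
  H_v(\xi;x)=\partial_p\varphi_{a_v}\bigl(e^\xi;(e^{x_u})_{u\in N_v}\bigr).
\]
It is unchanged when one constant is added to $\xi$ and to every $x_u$. Its
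derivative in $x_u$ is negative for $u\in N_v$, so its derivative in $\xi$ is
positive. For an $f$-divergence, $H_v(\xi;x)=\sum_ua_{vu}g(\xi-x_u)$.

\begin{lemma}[The update is well defined]
\label{lem:step}
For an admissible penalty, \eqref{eq:update} has exactly one solution. It is
interior and smooth in $\bq_t$ and the data. It is the unique interior
distribution for which, with some scalar $\lambda_{v,t}$,
\begin{equation}\label{eq:foc}
  H_v\bigl(\log q_{v,t+1}(y);\log\bq_t(y)\bigr)
  =\sigma_v(q_{v,t+1})(y)-\lambda_{v,t}\qquad\text{for all }y .
\end{equation}
\end{lemma}

\begin{definition}[Determinacy and path dependence]
\label{def:det}
An \emph{outcome} is the limit of a convergent trajectory with an interior start.
A penalty is \emph{determinate} on a network if, for every finite $\Y$ and
Lebesgue-almost all data, there is at most one outcome. It is
\emph{path-dependent} on the network if, for some $\Y$ and all data in a non-empty
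open set, there are two non-empty open sets of interior starts from which the
trajectories converge and which lead to no common outcome.
\end{definition}

Path dependence excludes determinacy. It is not caused by ties, since it survives
perturbation of both the data and the start.

\subsection{Rest points and local influence}

Define $L:\R^n\to\R^n$ by $L_v(x)=H_v(x_v;x)$, so that $L(0)=0$. A profile
$\hat\bq$ is a \emph{rest point} if all its policies have the same support $S$
and there is $\hat\lambda\in\R^n$ such that the \emph{net signals}
\[
  h_v(y)=\sigma_v(\hat q_v)(y)-\hat\lambda_v\qquad(y\in\Y)
\]
satisfy $h(y)=L(\log\hat\bq(y))$ for $y\in S$. By \eqref{eq:foc}, this says that
$\hat\bq$ is an interior fixed point of the update $T_S$ obtained by deleting the
responses outside $S$.

\begin{lemma}[Attraction]
\label{lem:attract}
Let the penalty be admissible, and let $\hat\bq$ be a rest point with support $S$
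such that
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item either $|S|=1$ or the Jacobian of $T_S$ at $\hat\bq$ has spectral radius
below one;
\item for each $y\notin S$ there is $x^y\in\R^n$ with $L(x^y)>h(y)$.
\end{enumerate}
Then every interior trajectory that starts near enough to $\hat\bq$ converges to
it. For all nearby data there is a nearby rest point with support $S$ that
satisfies (a) and~(b).
\end{lemma}

The Jacobian $DL(x)$ has zero row sums. Its off-diagonal entries are negative
where $a_{vu}>0$ and zero elsewhere. Thus $-DL(x)$ generates an irreducible Markov
chain on the agents, and has rank $n-1$.

\begin{definition}[Local influence]
For $z\in(0,\infty)^n$, the \emph{local influence} $\nu(z)$ is the unique
probability vector with $\nu(z)^\top DL(\log z)=0$.
\end{definition}

The vector $\nu(z)$ is positive, analytic in $z$ and unchanged when $z$ is
rescaled. For an $f$-divergence $\nu(\one)=\pi$, and for KL $\nu(z)=\pi$ at every
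$z$.

\begin{proposition}[Betweenness is necessary]
\label{prop:obstruction}
Fix an admissible penalty and a network. Suppose that, for some $z\in(0,1)^n$,
the vector $\nu(\one)$ is not on the closed segment from $\nu(z)$ to
$\nu(\one-z)$. Then the penalty is path-dependent on this network, both for
rewards and for kernels, with at most three responses.
\end{proposition}

\begin{example}[The instance of Section~\ref{sec:instance}]
\label{ex:check}
For the divergence $\KL(q_u\|p)$ and uniform attention,
$L_v(\log z)=1-\bar z/z_v$, where $\bar z$ is the mean of $z$. The split profile
is a rest point with $\hat\lambda=0$. The Jacobian of $T_S$ there is
$\diag(\tfrac35,1,\tfrac35)A$, with spectral radius $\tfrac{11}{15}$. Taking
$e^{x_v}=1/(1-h_v)$ shows that condition~(b) holds whenever $h<\one$ and
$\sum_v1/(1-h_v)<3$. This sum is $2.9977\ldots$ for the third response at the
split profile. It is $2.9984\ldots$ for either other response at unanimity on the
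third. Both rest points therefore attract.
\end{example}

\section{Arbitrary Attention: Only KL Gives a Rule}
\label{sec:directed}

A training method is usually chosen before it is known who will observe whom. The
first question is therefore which penalties work on every network.

\begin{theorem}[Characterisation of KL]
\label{thm:main}
Let the penalty be admissible.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If it is not of KL type, there is a network on which it is path-dependent,
for rewards and for kernels, with at most three responses.
\item If it is of KL type, it is determinate for rewards on every network. Every
interior trajectory converges to unanimity on the maximiser of
$\sum_v\nu_v(\one)r_v(y)/\beta_v$, whenever that maximiser is unique.
\item If it is of KL type, it is path-dependent for kernels on every network,
with four responses.
\end{enumerate}
\end{theorem}

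Part~(b) is Theorem~3.1 of \citet{vojnovic2026}, in its form with edge-dependent
temperatures. Parts~(a) and~(c) are new. In part~(a), the functions $\varphi_a$
for different $a$ may be unrelated to one another, and they need not be sums over
neighbours. No other admissible way of pooling the neighbours avoids the
conclusion.

\begin{corollary}[A rule on every network forces collapse]
\label{cor:imposs}
If an admissible penalty is determinate for rewards on every network, then on
every network, for almost all rewards, all agents converge to the same single
response from every interior start. No admissible penalty is determinate for
kernels on every network.
\end{corollary}

The networks used to prove part~(a) are built for the purpose. For
$f$-divergences, nearly any network will do.

\begin{theorem}[Failure is generic]
\label{thm:generic}
Let $D_f$ be admissible and not a multiple of $\KL$, and let $n\geq3$. For
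Lebesgue-almost every row-stochastic $n\times n$ matrix $A$, the penalty is
path-dependent, for rewards and for kernels, with at most three responses.
\end{theorem}

\section{Reversible Attention: Two Families of Divergences}
\label{sec:reversible}

Corollary~\ref{cor:imposs} leaves room for other rules if the networks are
restricted. Reversibility is a natural restriction. It holds for symmetric
weights, for any weights on a tree with two-way edges, and whenever agents
normalise symmetric tie strengths. It still allows any positive $\pi$.

Call $D_f$ \emph{odd} if $f'(1/t)=-f'(t)$ for all $t$, that is, if $g$ is odd.
Examples are $g(s)=s$ and $g(s)=\sinh s$. Call it \emph{symmetric} if
$D_f(p\|q)=D_f(q\|p)$, that is, if $f(t)=tf(1/t)$. Differentiating twice, and
using $f(1)=f'(1)=0$ for the converse, shows that symmetry is equivalent to
\begin{equation}\label{eq:sym}
  g'(-s)=e^sg'(s)\qquad\text{for all }s .
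\end{equation}
The two families are disjoint.

\begin{theorem}[Classification on reversible networks]
\label{thm:rev}
Let $D_f$ be admissible.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $D_f$ is odd, then on every reversible network it is determinate for
rewards and path-dependent for kernels. With rewards, if
$\sum_v(\pi_v/\beta_v)r_v$ has a unique maximiser, unanimity on that response is
the one and only outcome.
\item If $D_f$ is symmetric, then on every reversible network it is determinate
for rewards and for kernels.
\item If $D_f$ is neither, then for every $n\geq3$ and almost every symmetric
stochastic $n\times n$ matrix it is path-dependent, for rewards and for kernels,
with at most three responses.
\end{enumerate}
\end{theorem}

The two families satisfy the betweenness condition in different ways. For an odd
divergence $\nu(z)=\pi$, so influence over a response does not depend on who uses
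it. For a symmetric divergence $\nu_v(z)\propto\pi_vz_v$, so an agent's influence
over a response is proportional to the mass it puts on that response. A minority
then has the most say about the responses that it alone uses, and can sustain
them.

\section{Symmetric Divergences: The Rule and Its Convergence}
\label{sec:sym}

In this section the network is reversible and $D_f$ is admissible and symmetric.
The main examples are the following.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\emph{Divergence} & $f(t)$ & $tf''(t)$\\
\midrule
Hellinger & $2(\sqrt t-1)^2$ & $t^{-1/2}$\\
Jensen--Shannon & $t\log\frac{2t}{1+t}+\log\frac{2}{1+t}$ & $1/(1+t)$\\
Jeffreys & $(t-1)\log t$ & $1+1/t$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The rule the network implements}

Extend $D_f$ to the closed simplex by lower semicontinuity, and define the
\emph{disagreement} of a profile by
\[
  \mathcal D(\bq)=\tfrac12\sum_{v,u}\pi_va_{vu}D_f(q_v\|q_u).
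\]
A profile $\bq^*$ is an \emph{equilibrium} if it maximises
\begin{equation}\label{eq:equil}
  \bq\longmapsto\sum_v\pi_v\ip{q_v}{\sigma_v(q_v^*)}-\mathcal D(\bq)
\end{equation}
over all profiles. With rewards, the equilibria are the maximisers of the concave
function
\[
  \sum_v\frac{\pi_v}{\beta_v}\,\E_{q_v}r_v-\mathcal D(\bq).
\]
The KL rule maximises the same function subject to all agents holding one policy.

\begin{theorem}[The rule]
\label{thm:rule}
Let the network be reversible and $D_f$ admissible and symmetric. For all data an
equilibrium exists, and every outcome is an equilibrium. At an equilibrium all
agents have the same support. For every $K$ and almost every $\rho$, the
equilibrium is unique.
\end{theorem}

\subsection{Convergence of the last iterate}

\begin{theorem}[Convergence at every temperature]
\label{thm:conv}
Let the network be reversible and $D_f$ admissible and symmetric, with $tf''(t)$
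strictly decreasing. For all rewards, kernels and temperatures, every trajectory
of \eqref{eq:update} with an interior start converges to an equilibrium.
\end{theorem}

The kernels may differ across agents and may be cyclic. The equilibrium may be
non-unique or lie on the boundary of the simplex. All agents move simultaneously
with constant temperatures, and they exchange only their current policies.

\subsection{What the rule guarantees}

For a distribution $p$ and an equilibrium $\bq^*$, let
\[
  G_v(p)=\E_p\,r_v-\E_{q_v^*}r_v+p^\top P_vq_v^*-\tfrac12
\]
be the advantage of $p$ over the policy of agent $v$, judged by that agent's own
preferences. Let $D_{\max}=\sup D_f$, which is finite for the Hellinger and
Jensen--Shannon divergences. Recall that $q$ is a \emph{maximal lottery} of a
kernel $P$ if $p^\top Pq\leq\tfrac12$ for all $p$ \citep{fishburn1984}.

\begin{proposition}[Guarantees]
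\label{prop:guar}
Under the assumptions of Theorem~\ref{thm:rule}, equilibria have the following
properties.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{(The whole network.)} $\sum_v(\pi_v/\beta_v)G_v(p)\leq0$ for every
$p$.
\item \emph{(Every group.)} If $D_{\max}<\infty$, then for every $C\subseteq V$
and every $p$,
\[
  \sum_{v\in C}\frac{\pi_v}{\beta_v}G_v(p)\leq
  D_{\max}\sum_{v\in C,\;u\notin C}\pi_va_{vu}.
\]
\item \emph{(High temperatures.)} Multiply all temperatures by $\theta$. As
$\theta\to\infty$, every cluster point of equilibria is a consensus. With rewards
alone, its policy is supported on the maximisers of $\sum_v(\pi_v/\beta_v)r_v$.
With kernels alone, it is a maximal lottery of the $\pi_v/\beta_v$-weighted mean
of the $P_v$.
\item \emph{(Low temperatures.)} With rewards alone, suppose that no response
maximises every $r_v$. Then for all small $\theta$, every agent keeps at least
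two responses at every equilibrium.
\end{enumerate}
\end{proposition}

With rewards, part~(a) says that weighted welfare is at least that of the
response selected under KL. With kernels it is the maximal-lottery inequality
with no slack, each agent comparing $p$ with its own policy. Part~(b) bounds what
any group gives up by the attention that crosses its boundary. By parts~(c)
and~(d), the temperatures control how far the network departs from the consensus
rules of \citet{vojnovic2026}.

\section{Related Work}
\label{sec:related}

\paragraph{Other divergences in alignment.}
\citet{wang2024} replace KL by $f$-divergences in direct preference optimisation,
and study the resulting trade-off between reward and diversity.
\citet{vojnovic2025} show that the penalty used in GRPO acts essentially as KL in
the opposite direction. Both concern one model with a fixed reference. The
multiple limits found here arise because the references are other agents' moving
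policies.

\paragraph{Models trained on model outputs.}
\citet{ferbach2024} show that retraining on curated samples maximises the
curator's reward. \citet{falahati2026} show that one model curated by several
rewards can keep several modes, and relate its limit to Nash bargaining.
\citet{wei2026} study stability and diversity in networks of self-consuming
models. A KL step from the neighbours' arithmetic mixture is also the haploid
migration--selection recursion of population genetics \citep{burger2014}. From
that field we borrow the practice of testing a rest point against each absent
type separately, as in Lemma~\ref{lem:attract}. These works analyse a given
update, whereas the results here range over a class of updates.

\paragraph{Characterisations of KL and logarithmic pooling.}
KL has been singled out by axioms of inference \citep{csiszar1991} and by its
being both a Bregman divergence and an $f$-divergence \citep{amari2009}.
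Logarithmic pooling has been singled out by its commuting with Bayesian updating
\citep{genest1984}. Those axioms constrain one act of inference or pooling. The
requirement in Theorem~\ref{thm:main} concerns only the long-run behaviour of the
network.

\paragraph{Proximal methods and last-iterate convergence.}
Proximal methods with $f$-divergences were analysed by \citet{iusem1994},
\citet{auslender1995} and \citet{teboulle1997}. That literature uses the bounds
$f''(1)(1-1/t)\leq f'(t)\leq f''(1)\log t$. The proof of Theorem~\ref{thm:conv}
uses the same bounds, recentred on each edge at the ratio of the two agents'
equilibrium masses. Symmetry and reversibility then make the terms on different
edges cancel. At a boundary cluster point we follow the strategy that
\citet{orabona2026} uses for optimistic multiplicative weights, which is to
control the mass on responses that violate the equilibrium inequalities there.
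Objectives that add a graph penalty to local losses are familiar from
personalised learning \citep{vanhaesebrouck2017}. The two-response step in the
proof of Proposition~\ref{prop:obstruction} is a standard argument for monotone
maps \citep{hirsch2005}.

\section{Conclusion}
\label{sec:conclusion}

The choice of penalty decides whether a network of regularised agents implements
an aggregation rule. Among admissible penalties, a rule for rewards on every
network requires KL, and collapse onto one response follows. When attention is
reversible, the Hellinger, Jensen--Shannon and Jeffreys divergences offer an
alternative. They keep the weights $\pi_v/\beta_v$, can preserve minority
responses, and converge in the last iterate for rewards and kernels alike.

Several questions are not settled here. We assumed analyticity and an infinite
slope at zero, so total variation and Pearson's $\chi^2$ are not covered. We have
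not proved global convergence for odd divergences other than KL, or for symmetric
ones outside Theorem~\ref{thm:conv}, and that theorem gives no rate.
Theorems~\ref{thm:generic} and~\ref{thm:rev}(c) allow a null set of exceptional
networks, which we have not described. Finally, the results for kernels use
self-play. We do not know what a symmetric penalty does when the challenger is
the neighbours' mixture.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Section~\ref{sec:model}: the update, attraction and betweenness}

\paragraph{Proof of Lemma~\ref{lem:step}.}
Each $\varphi_a$ is strictly convex in $p$. Extend it to $p=0$ by its limit, which
may be $+\infty$. For $s\in\R^\Y$, the function $\ip ps-\Omega_v(p;\bq_t)$ has a
unique maximiser $b(s)$ on the simplex. It is interior by
Definition~\ref{def:adm}(iii), and continuous in $s$ by uniqueness and
compactness. Brouwer's theorem applied to $p\mapsto b(\sigma_v(p))$ gives a
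solution of \eqref{eq:update}. Its first-order condition is \eqref{eq:foc}, which
is also sufficient.

Let $p$ and $p'$ be two solutions. Subtract their equations and pair the result
with $p-p'$. The right side is $\ip{p-p'}{K_v(p-p')}=0$. The left side is positive
unless $p=p'$, because $H_v$ increases strictly in $\xi$. So the solution is
unique.

The Jacobian in $(p,\lambda)$ of \eqref{eq:foc} and the constraint $\sum_yp(y)=1$
is
\begin{equation}\label{eq:bordered}
  \begin{pmatrix}\Lambda-K_v&\one\\ \one^\top&0\end{pmatrix},
\end{equation}
with $\Lambda$ positive and diagonal. This is invertible because $\Lambda-K_v$ has
positive definite symmetric part. The implicit function theorem gives smoothness.
\proofend

\paragraph{Proof of Lemma~\ref{lem:attract}.}
By (b) there is $\gamma>0$ with $H_v(x^y_v-\gamma;x^y)>h_v(y)+\gamma$ for all $v$
and all $y\notin S$. Let $\bq$ be an interior profile near $\hat\bq$, and let
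$\eta>0$ be small, with $\bq(y)\leq\eta e^{x^y}$ for $y\notin S$. Write $\bq'$ for
the next profile.

\emph{Step 1: the absent responses decay.} Fix $v$, and take
$b=(b_y)_{y\notin S}$ in the box $0\leq b_y\leq\eta e^{x_v^y-\gamma}$. Set
$p(y)=b_y$ off $S$. Solve the equations \eqref{eq:foc} for $y\in S$, together with
$\sum_yp(y)=1$, for the unknowns $(p|_S,\lambda)$. Their Jacobian has the form
\eqref{eq:bordered}. Hence there is a solution near
$(\hat q_v|_S,\hat\lambda_v)$ that is smooth in $b$ and in the entries of $\bq$
on $S$. For $y\notin S$ this solution satisfies
\[
  \sigma_v(p)(y)-\lambda<h_v(y)+\gamma<H_v(x_v^y-\gamma;x^y)
  \leq H_v\bigl(x_v^y-\gamma+\log\eta;\log\bq(y)\bigr).
\]
The last step uses translation invariance and the fact that $H_v$ decreases in
$x$. Since $H_v\to-\infty$ as $\xi\to-\infty$, the equation
$H_v(\log b'_y;\log\bq(y))=\sigma_v(p)(y)-\lambda$ has a unique solution
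$b'_y\in(0,\eta e^{x_v^y-\gamma})$. The map $b\mapsto b'$ is a continuous self-map
of the box, so it has a fixed point. The resulting $p$ solves all of
\eqref{eq:foc}, and equals $q'_v$ by Lemma~\ref{lem:step}. Therefore
$\bq'(y)\leq e^{-\gamma}\eta e^{x^y}$ for $y\notin S$.

\emph{Step 2: the rest of the profile contracts.} Let $\tilde\bq$ denote $\bq$
with each policy conditioned on $S$. The smooth solution of Step~1, evaluated at
$\tilde\bq$ and $b=0$, is $T_S(\tilde\bq)$. So
$\tilde\bq'=T_S(\tilde\bq)+O(\eta)$. By (a) there are a norm and constants
$\theta<1$ and $C$ such that, near $\hat\bq$,
\[
  \|\tilde\bq'-\hat\bq\|\leq\theta\|\tilde\bq-\hat\bq\|+C\eta .
\]
If the initial distance and $\eta$ are small enough, both steps can be repeated
indefinitely, with $\eta e^{-\gamma t}$ in place of $\eta$. Hence
$\bq_t\to\hat\bq$.

\emph{Step 3: nearby data.} By (a) and the implicit function theorem, the fixed
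point of $T_S$ persists. It varies continuously with the data, as do its Jacobian
and its net signals. Conditions (a) and~(b) are strict, so they persist too.
\proofend

\paragraph{Proof of Proposition~\ref{prop:obstruction}.}
Write $\nu^\circ=\nu(\one)$ and $Q=DL(0)$. On $(0,1)^n$ define
$F(z)=L(\log z)-L(\log(\one-z))$.

\emph{Step 1: we may assume that $DF(z)$ is invertible.} The points $z$ that
satisfy the hypothesis form an open set, and $\det DF$ is analytic. It is
therefore enough to show that $\det DF$ does not vanish identically.

Suppose that it does. For $w>0$ and small $\epsilon>0$,
\[
  \epsilon\,DF(\epsilon w)=M+\epsilon Q+O(\epsilon^2),\qquad
  M=DL(\log w)\diag(1/w).
\]
The matrix $M$ has rank $n-1$, right null vector $w$ and left null vector
$\nu(w)$. Its adjugate is thus a non-zero multiple of $w\,\nu(w)^\top$. The term
of order $\epsilon$ in the determinant gives
\begin{equation}\label{eq:degenerate}
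  \nu(w)^\top Qw=0\qquad\text{for all }w>0 .
\end{equation}
By hypothesis, $\delta(x)=\nu(e^x)-\nu^\circ$ is not identically zero. Let
$\delta_j$, of degree $j\geq1$, be the lowest non-zero homogeneous term of its
Taylor series at $0$. Equation \eqref{eq:degenerate} reads
$\delta(x)^\top Q(e^x-\one)=0$, so $\delta_j(x)^\top Qx=0$.

Now let $U(x)=\ip{\nu^\circ}{L(x)}$. The definition of $\nu$ gives
$\nabla U(x)=-DL(x)^\top\delta(x)$. So the term $U_{j+1}$ of degree $j+1$ in $U$
has gradient $-Q^\top\delta_j(x)$. By Euler's identity,
$(j+1)U_{j+1}(x)=-\delta_j(x)^\top Qx=0$. Hence $Q^\top\delta_j=0$, and
$\delta_j(x)$ is a multiple of $\nu^\circ$. Its entries sum to zero, so
$\delta_j=0$. This is a contradiction.

\emph{Step 2: two responses.} Fix $z$ satisfying the hypothesis with $DF(z)$
invertible. Take $\Y=\{1,2\}$, $K=0$, $\rho(1)=L(\log z)$ and
$\rho(2)=L(\log(\one-z))$. The profile $(z,\one-z)$ is then a rest point with
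$\hat\lambda=0$.

Describe a profile by the vector $w$ of masses on response~$1$. For any data on
two responses, the update $w'=T(w)$ is determined by
\[
  H_v(\log w'_v;\log w)-H_v\bigl(\log(1-w'_v);\log(\one-w)\bigr)
  =\rho_v(1)-\rho_v(2)+K_v(1,2).
\]
The left side has positive derivative in $w'_v$, and negative derivative in $w_u$
for $u\in N_v$. So $T$ preserves the entrywise order, and $J=DT(z)$ is
non-negative and irreducible. Moreover $DF(z)=\Lambda(I-J)$ with $\Lambda$
positive and diagonal. The Perron root of $J$ is therefore different from one.

Suppose that it exceeds one, and let $e>0$ be the Perron vector. For small
$\epsilon>0$, the points $w^\pm=z\pm\epsilon e$ satisfy
\[
  T(w^-)<w^-<z<w^+<T(w^+).
\]
These inequalities persist when $w^\pm$ and the data, including $K$, are
perturbed. Trajectories from near $w^+$ increase to limits above $z$, and
trajectories from near $w^-$ decrease to limits below $z$. This is path
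dependence.

\emph{Step 3: a third response.} Suppose instead that the Perron root is below
one. Separate $\nu^\circ$ strictly from the segment by a linear functional $d$.
All three vectors sum to one, so after adding a constant to $d$ we have
\[
  \ip{\nu^\circ}{d}<0,\qquad\ip{\nu(z)}{d}>0,\qquad\ip{\nu(\one-z)}{d}>0 .
\]
Add a response with $\rho(3)=\epsilon d$. We use the following fact. If
$\ip{\nu(e^x)}{b}<0$, then for all small $\epsilon>0$ there is $x'$ with
$L(x')>L(x)+\epsilon b$. To see this, note that the range of $DL(x)$ is
$\nu(e^x)^\perp$. So some $k\in\R^n$ has
$DL(x)k=b-\ip{\nu(e^x)}{b}\one>b$, and $x'=x+\epsilon k$ works.

At the rest point $(z,\one-z,0)$ the absent response has $h(3)=L(0)+\epsilon d$.
Unanimity on response~$3$ is a rest point with $\hat\lambda=\epsilon d$, and there
\[
  h(1)=L(\log z)-\epsilon d,\qquad h(2)=L(\log(\one-z))-\epsilon d .
\]
For small $\epsilon$, the fact gives condition~(b) of Lemma~\ref{lem:attract} at
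both rest points. Condition~(a) also holds at both. So all nearby data have two
attracting rest points with disjoint supports.
\proofend

\subsection{Section~\ref{sec:directed}: arbitrary attention}

If $\nu(\one)$, $\nu(z)$ and $\nu(\one-z)$ are linearly independent, the
hypothesis of Proposition~\ref{prop:obstruction} holds. We first test this on a
directed cycle.

\begin{lemma}[Directed cycles]
\label{lem:cycle}
Let $n\geq3$ and $L_v(x)=g_0(x_v-x_{v+1})$, with indices modulo $n$, where $g_0$
is analytic and $g_0'>0$. If $g_0'$ is not constant, there is $z\in(0,1)^n$ for
which $\nu(\one)$, $\nu(z)$ and $\nu(\one-z)$ are linearly independent.
\end{lemma}

\begin{proof}
Stationarity says that $\nu_v\,g_0'(x_v-x_{v+1})$ does not depend on $v$. So
$\nu_v(z)\propto k(z_v/z_{v+1})$, where $k(t)=g_0'(0)/g_0'(\log t)$. Let $j\geq1$
be the order to which $k-1$ vanishes at $t=1$.

Suppose that the three vectors are always dependent. Put $z=\epsilon w$ with
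$w>0$, and note that
\[
  \frac{1-\epsilon w_v}{1-\epsilon w_{v+1}}=1+\epsilon(w_{v+1}-w_v)+O(\epsilon^2).
\]
Subtract $\one$ from the unnormalised form of $\nu(\one-z)$, divide by
$\epsilon^j$, and let $\epsilon\to0$. It follows that the vectors $\one$,
$(k(w_v/w_{v+1}))_v$ and $((w_{v+1}-w_v)^j)_v$ are dependent for every $w>0$. Take
$w=(1,t,t^2,\dots,t^2)$ and the coordinates $1$, $2$ and $n$. Then
\[
  0=\det\begin{pmatrix}1&k(1/t)&(t-1)^j\\ 1&k(1/t)&t^j(t-1)^j\\
  1&k(t^2)&(1-t^2)^j\end{pmatrix}
  =(t^j-1)(t-1)^j\bigl(k(1/t)-k(t^2)\bigr).
\]
Thus $k(s)=k(s^{-1/2})$ for all $s>0$. Iterating gives $k(s)=k(1)$, so $g_0'$ is
constant, contrary to hypothesis.
\end{proof}

The next lemma gives path dependence for kernels. It is used for both the KL type
and the odd family.

\begin{lemma}[Constant influence and kernels]
\label{lem:flat}
Fix an admissible penalty and a network, and let $\nu^\circ=\nu(\one)$. If the
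range of $L$ is the hyperplane $\{b:\ip{\nu^\circ}{b}=0\}$, then the penalty is
path-dependent for kernels, with four responses.
\end{lemma}

\begin{proof}
Condition~(b) of Lemma~\ref{lem:attract} holds whenever
$\ip{\nu^\circ}{h(y)}<0$, because $h(y)-\ip{\nu^\circ}{h(y)}\one$ is in the range
of $L$.

Let $w_{vu}=-\partial H_v(0;0)/\partial x_u$, $w_v=\sum_uw_{vu}$ and
$\tilde A=(w_{vu}/w_v)$. Start with three responses, $\rho=0$ and $K_v=3w_vC$,
where $C$ is the skew matrix with $C_{12}=C_{23}=C_{31}=1$. The uniform profile is
a fixed point. Linearising \eqref{eq:foc} there gives
$(I-C)\,\delta q'_v=\sum_u\tilde a_{vu}\,\delta q_u$ on zero-sum vectors, where
$C$ has eigenvalues $\pm i\sqrt3$. The Jacobian $\tilde A\otimes(I-C)^{-1}$
therefore has spectral radius $\tfrac12$.

Choose a profile $\hat\bq$ close to uniform whose policies are not all equal. Set
$\rho_v(y)=L_v(\log\hat\bq(y))-(K_v\hat q_v)(y)$. Then $\hat\bq$ is a fixed point
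with $\hat\lambda=0$, and by continuity its Jacobian has spectral radius below
one. Let $\bar q=\sum_v\nu_v^\circ\hat q_v$. Add a fourth response with
\[
  \rho_v(4)=M_1,\qquad K_v(y,4)=-K_v(4,y)=M_2\bigl(\hat q_v(y)-\bar q(y)\bigr)
  \quad(y\leq3).
\]
At unanimity on response~$4$ we have
$\ip{\nu^\circ}{h(y)}=\ip{\nu^\circ}{\rho(y)}-M_1$ for $y\leq3$. At $\hat\bq$ we
have
\[
  \ip{\nu^\circ}{h(4)}=M_1-M_2\sum_v\nu_v^\circ\|\hat q_v-\bar q\|_2^2 .
\]
Choose $M_1$, and then $M_2$, large enough to make these numbers negative.
Lemma~\ref{lem:attract} then applies to both rest points.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
\emph{(a)} By Proposition~\ref{prop:obstruction}, it suffices to prove the
following: if $\nu(\one)$ lies between $\nu(z)$ and $\nu(\one-z)$ for every
network and every $z\in(0,1)^n$, then the penalty is of KL type.

Call an agent a \emph{relay} if it observes itself and one other agent $u$, in
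that order, with weights $(\tfrac12,\tfrac12)$. A relay $v$ has
$L_v(x)=g_0(x_v-x_u)$ for one analytic function $g_0$ with $g_0(0)=0$ and
$g_0'>0$. Lemma~\ref{lem:cycle}, applied to a cycle of three relays, gives
$g_0(s)=cs$ with $c>0$.

Now fix any positive probability vector $a\in\R^k$. Build a network from two
copies of one block. A block has a hub and $k$ relays. The hub observes the relays
of its own block with weights $a$. Each relay observes itself and the hub of the
other block. This network is strongly connected and has self-loops, so it is
primitive.

Let $\zeta\in(0,\infty)^{1+k}$ list the values of $z$ on a block. Let
$\gamma_j(\zeta)>0$ be minus the derivative of the hub's marginal penalty in the
log-mass of its $j$th relay, evaluated at $\log\zeta$. Put
\[
  N(\zeta)=\frac{1}{\sum_j\gamma_j(\zeta)}
  \Bigl(1,\frac{\gamma_1(\zeta)}{c},\dots,\frac{\gamma_k(\zeta)}{c}\Bigr).
\]
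Then $\nu(\zeta,\zeta')\propto(N(\zeta),N(\zeta'))$. Indeed, under these weights a
unit flow leaves each hub, divides among its relays in proportion to the
$\gamma_j$, and enters the other hub. The function $N$ is unchanged by rescaling
$\zeta$, and its last $k$ entries sum to $1/c$.

Take $z=(\zeta,\epsilon\zeta)$ with $\zeta\in(0,1)^{1+k}$ and $0<\epsilon<1$.
Betweenness gives $\alpha,\alpha'\geq0$ with
\[
  N(\one)=\alpha N(\zeta)+\alpha'N(\one-\zeta),\qquad
  N(\one)=\alpha N(\zeta)+\alpha'N(\one-\epsilon\zeta).
\]
Summing the last $k$ entries shows that $\alpha+\alpha'=1$. Suppose that
$N(\zeta)\neq N(\one)$. Then $\alpha'>0$, so
$N(\one-\zeta)=N(\one-\epsilon\zeta)$. Letting $\epsilon\to0$ gives
$N(\one-\zeta)=N(\one)$. If $N$ were not constant, this would apply to a non-empty
open set of $\zeta$, so $N$ would equal $N(\one)$ on an open set. That contradicts
analyticity.

Hence $N$ is constant, and so is each $\gamma_j$. The hub does not observe itself,
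so $\log\zeta$ ranges over all arguments of its marginal penalty. That marginal
penalty is therefore $\sum_j\gamma_j(\xi-x_j)$. Integrating in $p$ shows that
$\varphi_a$ equals $\sum_j\gamma_j\,p\log(p/q_j)$, up to terms that we have
identified with zero. Since $a$ was arbitrary, the penalty is of KL type.

\emph{(b)} Here $H_v(\xi;x)=\sum_uw_{vu}(\xi-x_u)$. Let $w_v=\sum_uw_{vu}$. The
matrix $\tilde A=(w_{vu}/w_v)$ is primitive, and its stationary distribution
satisfies $\tilde\pi_v/w_v\propto\nu_v(\one)$. By \eqref{eq:foc}, the log-odds of
$y$ against $y'$ obey $\phi_{t+1}=\tilde A\phi_t+b$, where
$b_v=(\rho_v(y)-\rho_v(y'))/w_v$. Since $\tilde A^t\to\one\tilde\pi^\top$
geometrically, $\phi_t=t\ip{\tilde\pi}{b}\one+O(1)$. This gives the convergence.
The maximiser is unique for almost all rewards.

\emph{(c)} The map $L$ is linear with range $\nu(\one)^\perp$, so
Lemma~\ref{lem:flat} applies.
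\proofend

Corollary~\ref{cor:imposs} follows at once from the three parts.

\paragraph{Proof of Theorem~\ref{thm:generic}.}
For the cycle with $a_{vv}=a_{v,v+1}=\tfrac12$, Lemma~\ref{lem:cycle} applies with
$g_0=g/2$. Fix the resulting $z$. For any primitive $A$ and any $w>0$, the
adjugate of $DL(\log w)$ is a non-zero multiple of $\one\nu(w)^\top$. So $\nu(w)$
is proportional to the vector of principal minors of order $n-1$ of $DL(\log w)$.
For fixed $w$, these minors are polynomials in $A$.

Form the $n\times3$ matrix of these vectors for $w=\one$, $z$ and $\one-z$. One of
its $3\times3$ minors is a polynomial in $A$ that is non-zero at the cycle. It is
therefore non-zero at almost every row-stochastic $A$. Almost every such $A$ is
also positive, hence primitive, and Proposition~\ref{prop:obstruction} applies.
\proofend

\subsection{Section~\ref{sec:reversible}: reversible attention}

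\begin{lemma}[Necessary conditions on an outcome]
\label{lem:limit}
For an admissible $f$-divergence on any network, every outcome is a rest point.
At that rest point there are no $y\in\Y$ and $x\in\R^n$ with $L(x)<h(y)$.
\end{lemma}

\begin{proof}
Let $\bq_t\to\hat\bq$. Evaluate \eqref{eq:foc} at a response with
$q_{v,t+1}(y)\geq1/|\Y|$. The left side is at least $g(-\log|\Y|)$, and $\sigma_v$
is bounded, so $\lambda_{v,t}$ is bounded above. Now fix any $y$, and write
$x_{v,t}=\log q_{v,t}(y)$ and $\ell_t=\min_vx_{v,t}$. For some constant $C$,
\[
  \sum_ua_{vu}\,g(x_{v,t+1}-x_{u,t})\geq-C\qquad\text{for all }v,t .
\]
Since $g$ is increasing and $g(-\infty)=-\infty$, this has two consequences.
First, $\ell_{t+1}\geq\ell_t-C_1$ for a constant $C_1\geq0$. Second, for every $B$
there is $B'$, independent of $t$, such that
\begin{equation}\label{eq:harnack}
  x_{v,t+1}\leq\ell_t+B\quad\Longrightarrow\quad
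  x_{u,t}\leq\ell_t+B'\ \text{ for all }u\in N_v .
\end{equation}
For the second, each value of $g$ in the sum is at most $g(B)$, so each is also
bounded below.

Suppose that $\hat q_v(y)=0$ for some $v$, so that $\ell_t\to-\infty$. Take $m$
with $A^m>0$. Then $\ell_{t+m}\leq\ell_t$ for infinitely many $t$. For those $t$,
the first consequence gives $|\ell_{t+j}-\ell_t|\leq mC_1$ for $0\leq j\leq m$.
Start at an agent attaining $\ell_{t+m}$, and apply \eqref{eq:harnack} along a
path of length $m$ to any agent $u$. This gives $x_{u,t}\leq\ell_t+B''$ with $B''$
constant. So $\hat q_u(y)=0$ for every $u$, and the supports coincide.

Passing to the limit in \eqref{eq:foc} on the common support shows that
$\lambda_t$ converges and that $\hat\bq$ is a rest point. For every $y$, the right
side of \eqref{eq:foc} tends to $h_v(y)$.

Finally, suppose that $L(x)<h(y)$. Choose $\gamma>0$ with
$H_v(x_v+\gamma;x)<h_v(y)-\gamma$ for all $v$, and let $k_t=\min_v(x_{v,t}-x_v)$.
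For large $t$,
\[
  H_v(x_v+\gamma+k_t;x_t)\leq H_v(x_v+\gamma;x)<H_v(x_{v,t+1};x_t).
\]
Hence $k_{t+1}\geq k_t+\gamma$. This is impossible, because $x_{v,t}\leq0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rev}.}
\emph{(a)} Since $c_{vu}$ is symmetric and $g$ is odd,
$\ip{\pi}{L(x)}=\sum_{v,u}c_{vu}g(x_v-x_u)=0$. Conversely, let $\ip\pi b=0$, and
let $G$ be the primitive of $g$ with $G(0)=0$. It is even, and superlinear because
$g(\pm\infty)=\pm\infty$. The function
\[
  \tfrac12\sum_{v,u}c_{vu}G(x_v-x_u)-\sum_v\pi_vb_vx_v
\]
is unchanged by adding constants to $x$ and is coercive modulo constants. At a
minimiser, $L(x)=b$. So the range of $L$ is $\pi^\perp$, and Lemma~\ref{lem:flat}
gives path dependence for kernels.

With rewards, Lemma~\ref{lem:limit} now shows that an outcome has
$\ip{\pi}{h(y)}\leq0$ for all $y$, with equality on its support. Since
$\ip{\pi}{h(y)}=\ip{\pi}{\rho(y)}-\ip{\pi}{\hat\lambda}$, the support consists of
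maximisers of $\ip{\pi}{\rho(y)}$. If the maximiser is unique, unanimity on it is
the only possible outcome. It is an outcome by Lemma~\ref{lem:attract}.

\emph{(b)} This follows from Theorem~\ref{thm:rule}, which is proved below without
using the present theorem.

\emph{(c)} Consider the path $1,2,\dots,n$, with weight $\tfrac13$ in each
direction of each edge and the remaining weight on self-loops. A chain on a path
satisfies detailed balance. So for adjacent agents $u$ and $v$,
\[
  \frac{\nu_v(z)}{\nu_u(z)}=\Gamma(z_v/z_u),\qquad
  \Gamma(t)=\frac{g'(-\log t)}{g'(\log t)} .
\]
Note that $\Gamma(t)\Gamma(1/t)=1$. As $D_f$ is not odd, $\Gamma$ is not
identically one. Let $j\geq1$ be the order to which $\Gamma-1$ vanishes at $1$.

Suppose that $\nu(\one)$, $\nu(z)$ and $\nu(\one-z)$ are always linearly
dependent. Take $(z_1,z_2,z_3)=\epsilon(s,1,t)$. The determinant on the first
three coordinates gives
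\[
  \bigl(\Gamma(s)-1\bigr)\Bigl(\Gamma\bigl(\tfrac{1-\epsilon t}{1-\epsilon}\bigr)-1\Bigr)
  =\bigl(\Gamma(t)-1\bigr)\Bigl(\Gamma\bigl(\tfrac{1-\epsilon s}{1-\epsilon}\bigr)-1\Bigr).
\]
Divide by $\epsilon^j$ and let $\epsilon\to0$. Then
$(\Gamma(s)-1)(1-t)^j=(\Gamma(t)-1)(1-s)^j$ for all $s,t>0$. So
$\Gamma(t)=1+b(t-1)^j$ with $b\neq0$.

The identity $\Gamma(t)\cdot t^j\Gamma(1/t)=t^j$ shows that this polynomial of
degree $j$ divides $t^j$. Hence $\Gamma(t)=t^j$. Then $\Gamma'(1)\neq0$, which
forces $j=1$. But $\Gamma(t)=t$ is \eqref{eq:sym}, and $D_f$ is not symmetric.

The three vectors are therefore independent for some $z$. The polynomial argument
in the proof of Theorem~\ref{thm:generic}, applied within the symmetric stochastic
matrices, completes the proof.
\proofend

\subsection{Section~\ref{sec:sym}: symmetric divergences}

Write $\ip hz_\pi=\sum_v\pi_vh_vz_v$, and define
\[
  \Psi(z)=\tfrac12\sum_{v,u}c_{vu}\,z_uf(z_v/z_u),
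\]
each term being extended to $[0,\infty)^n$ by lower semicontinuity. This function
is convex and homogeneous of degree one, and
$\mathcal D(\bq)=\sum_y\Psi(\bq(y))$. Both $c_{vu}$ and $z_uf(z_v/z_u)$ are
symmetric in $u$ and $v$. Hence, for $z>0$,
\begin{equation}\label{eq:grad}
  \partial\Psi(z)/\partial z_v=\pi_vL_v(\log z).
\end{equation}
For $h\in\R^n$ let
\[
  \mu(h)=\max\bigl\{\ip hz_\pi-\Psi(z):\ z\geq0,\ \ip{\one}{z}_\pi=1\bigr\}.
\]

\begin{lemma}[Equilibria as rest points]
\label{lem:kkt}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every maximiser $z$ in the definition of $\mu(h)$ is positive and satisfies
$L(\log z)=h-\mu(h)\one$. Conversely, if $z>0$ and $L(\log z)=h-\mu\one$, then
$\mu=\mu(h)$.
\item A profile is an equilibrium if and only if it is a rest point with
$\mu(h(y))\leq0$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The concave function $W(w)=\ip{h-\mu(h)\one}{w}_\pi-\Psi(w)$ is at most zero
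on $[0,\infty)^n$, and $W(z)=0$. For $\epsilon>0$, \eqref{eq:grad} gives
\[
  \frac{\mathrm d}{\mathrm d\epsilon}W(z+\epsilon\one)
  =\ip{\pi}{h}-\mu(h)-\tfrac12\sum_{v,u}c_{vu}\bigl(g(s_{vu})+g(-s_{vu})\bigr),
  \qquad s_{vu}=\log\frac{z_v+\epsilon}{z_u+\epsilon}.
\]
By \eqref{eq:sym},
\[
  g(s)+g(-s)=-\int_0^{|s|}(1-e^{-r})\,g'(-r)\,\mathrm dr .
\]
This is non-positive. It tends to $-\infty$ as $|s|\to\infty$, because
$g(-\infty)=-\infty$. If $z$ had a zero entry, some edge would join a zero entry
to a positive one. The derivative above would then tend to $+\infty$ as
$\epsilon\downarrow0$. An upper semicontinuous concave function is continuous
along a segment in its domain, so $W(z+\epsilon\one)$ would be positive for small
$\epsilon$. This is a contradiction. Hence $z>0$ and $\nabla W(z)=0$, which is the
stated equation.

For the converse, convexity, Euler's identity and \eqref{eq:grad} give
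\begin{equation}\label{eq:support}
  \Psi(w)\geq\ip{L(\log z)}{w}_\pi\quad\text{for all }w\geq0,
  \quad\text{with equality at }w=z .
\end{equation}
This shows that $\mu(h)=\mu$.

(b) Let $\bq^*$ be an equilibrium. It solves the concave programme
\eqref{eq:equil} subject to the linear constraints $\sum_yq_v(y)=1$. The uniform
profile is feasible and interior to the domain of the objective, so Lagrange
multipliers $\pi_v\lambda_v$ exist \citep[Section~28]{rockafellar1970}. With
$h_v(y)=\sigma_v(q_v^*)(y)-\lambda_v$, each $\bq^*(y)$ maximises
$\ip{h(y)}{z}_\pi-\Psi(z)$ over $z\geq0$. By homogeneity the maximum is zero, so
$\mu(h(y))\leq0$. If $\bq^*(y)\neq0$, then $\mu(h(y))=0$, and (a) gives
$\bq^*(y)>0$ and $L(\log\bq^*(y))=h(y)$.

Conversely, take a rest point $\hat\bq$ with $\mu(h(y))\leq0$ for all $y$. Then
$\ip{h(y)}{z}_\pi\leq\Psi(z)$ for all $z\geq0$. Equality holds at $z=\hat\bq(y)$,
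by \eqref{eq:support} on the support and trivially off it. Summing over $y$ shows
that $\hat\bq$ maximises \eqref{eq:equil}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rule}.}
The function $\mathcal D$ is convex, lower semicontinuous and zero at consensus
profiles. The correspondence sending $\bq^*$ to the maximisers of \eqref{eq:equil}
thus has non-empty convex values and a closed graph. Kakutani's theorem gives an
equilibrium. The common support comes from Lemma~\ref{lem:kkt}(b).

An outcome is a rest point by Lemma~\ref{lem:limit}. If it had $\mu(h(y))>0$, then
Lemma~\ref{lem:kkt}(a) would give $x$ with $L(x)<h(y)$, which
Lemma~\ref{lem:limit} excludes. So it is an equilibrium.

For uniqueness, fix $K$, and let $\bq$ and $\bq'$ be equilibria for $\rho$ and
$\rho'$. Add their defining inequalities. The terms in $\mathcal D$ cancel, and
those in $K_v$ vanish because $K_v$ is skew. This leaves
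\[
  \sum_v\pi_v\ip{q_v-q_v'}{\rho_v-\rho_v'}\geq0 .
\]
Along a line on which only $\rho_v(y)$ varies, the set of equilibrium values of
$q_v(y)$ is therefore monotone in $\rho_v(y)$. It has more than one element at
only countably many points of the line. The equilibrium correspondence has a
closed graph, so the set of data at which $q_v(y)$ is not unique is Borel. By
Fubini's theorem it is null, both for fixed $K$ and in the space of all data. The
union over $v$ and $y$ is null as well.
\proofend

\paragraph{Proof of Theorem~\ref{thm:conv}.}
Since $g'(s)=e^sf''(e^s)$, the hypothesis says that $g'$ is strictly decreasing.
By \eqref{eq:sym}, $e^sg'(s)$ is then strictly increasing. Define
\[
  \omega_s(\tau)=\frac{g(s+\tau)-g(s)}{g'(s)}-(1-e^{-\tau})
  =\int_0^\tau e^{-r}\Bigl(\frac{e^rg'(s+r)}{g'(s)}-1\Bigr)\mathrm dr .
\]
The bracket in the integral is strictly increasing and vanishes at $r=0$, so
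$\omega_s\geq0$. Moreover, for each $s$ and $\tau_0>0$ there is $c>0$ with
\begin{equation}\label{eq:omega}
  \omega_s(\tau)\geq c\,(1+e^{-\tau})\qquad\text{whenever }|\tau|\geq\tau_0 .
\end{equation}
For $\tau\geq\tau_0$ this holds because $\omega_s$ is positive and increasing
there. For $\tau\leq-\tau_0$, the bracket is at most some $-c_0<0$ on
$[\tau,-\tau_0/2]$, and so
$\omega_s(\tau)\geq c_0(1-e^{-\tau_0/2})e^{-\tau}$.

\emph{Step 1: a Lyapunov inequality at any rest point.} Let $\hat\bq$ be a rest
point with support $S$, and let $\mu_y=\mu(h(y))$. By Lemma~\ref{lem:kkt}(a) we
can choose $z(y)>0$ with $L(\log z(y))=h(y)-\mu_y\one$. For $y\in S$ we have
$\mu_y=0$, and we take $z(y)=\hat\bq(y)$. Let $\chi_y$ be the indicator of $S$.
Suppressing $y$, put
\[
  s_{vu}=\log\frac{z_v}{z_u},\qquad
  \kappa_{vu}=c_{vu}z_vg'(s_{vu}),\qquad
  b_{v,t}=\frac{q_{v,t}(y)}{z_v},\qquad
  \tau_{vu,t}=\log\frac{b_{v,t+1}}{b_{u,t}} .
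\]
Reversibility and \eqref{eq:sym} give $\kappa_{vu}=\kappa_{uv}$. Define
\[
  \Phi(\bq_t)=\sum_{y,v,u}\kappa_{vu}\bigl(b_{v,t}-\chi_y-\chi_y\log b_{v,t}\bigr),
  \qquad
  E_t=\sum_{y,v,u}\kappa_{vu}\,b_{v,t+1}\,\omega_{s_{vu}}(\tau_{vu,t}).
\]
Both are non-negative, and $\Phi(\bq)\to0$ if and only if $\bq\to\hat\bq$.
Subtracting the equation for $z(y)$ from \eqref{eq:foc} gives
\[
  \sum_ua_{vu}\bigl[g(s_{vu}+\tau_{vu,t})-g(s_{vu})\bigr]
  =\bigl[K_v(q_{v,t+1}-\hat q_v)\bigr](y)-(\lambda_{v,t}-\hat\lambda_v)+\mu_y .
\]
Multiply by $\pi_v(q_{v,t+1}(y)-\hat q_v(y))=\pi_vz_v(b_{v,t+1}-\chi_y)$, and sum
over $v$ and $y$. The $K_v$ terms vanish by skewness. The multipliers vanish
because both policies have total mass one. Since $\mu_y\hat\bq(y)=0$, we obtain
\[
  \sum_{y,v,u}\kappa_{vu}\,(b_{v,t+1}-\chi_y)\,
  \frac{g(s_{vu}+\tau_{vu,t})-g(s_{vu})}{g'(s_{vu})}
  =\sum_y\mu_y\ip{\pi}{\bq_{t+1}(y)} .
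\]
Write $\tau=\tau_{vu,t}$. The fraction equals $1-e^{-\tau}+\omega_{s_{vu}}(\tau)$,
and it is at most $\tau$ because $g$ is concave. Use the first form against
$b_{v,t+1}$ and the second against $-\chi_y$. The factor multiplying $\kappa_{vu}$
is then at least
\[
  (b_{v,t+1}-\chi_y\log b_{v,t+1})-(b_{u,t}-\chi_y\log b_{u,t})
  +b_{v,t+1}\,\omega_{s_{vu}}(\tau).
\]
Summing, and using the symmetry of $\kappa$, gives
\begin{equation}\label{eq:lyap}
  \Phi(\bq_{t+1})+E_t\leq\Phi(\bq_t)+\sum_y\mu_y\ip{\pi}{\bq_{t+1}(y)} .
\end{equation}

\emph{Step 2: cluster points are rest points.} Apply Step~1 at an equilibrium.
From now on $z$, $s_{vu}$, $b$, $\tau$ and $E_t$ refer to that equilibrium. There
all $\mu_y\leq0$, so \eqref{eq:lyap} gives $\sum_tE_t<\infty$. By
\eqref{eq:omega}, for each $\tau_0>0$ there is $C$ such that, for every response,
every $v$ and every $u\in N_v$,
\begin{equation}\label{eq:key}
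  |\tau_{vu,t}|\geq\tau_0\quad\Longrightarrow\quad b_{v,t+1}+b_{u,t}\leq CE_t .
\end{equation}
The $b_{v,t}$ are bounded and $\tau_0$ is arbitrary. Hence
$b_{v,t+1}-b_{u,t}\to0$ for $u\in N_v$. Since $A^m>0$, it follows that
$b_{v,t+m}-b_{u,t}\to0$ for all $u$ and $v$. Consequently $b_{v,t}-b_{u,t}\to0$
for all $u$ and $v$, and $\bq_{t+1}-\bq_t\to0$.

Let $\hat\bq$ be a cluster point of the trajectory. Each $\hat\bq(y)$ is a
multiple of $z(y)$, so its policies have a common support. Equation
\eqref{eq:foc}, at one response in that support, expresses $\lambda_t$ as a
function of $(\bq_t,\bq_{t+1})$ that is continuous at $(\hat\bq,\hat\bq)$. Passing
to the limit along a subsequence shows that $\hat\bq$ is a rest point. Write
$\hat h$, $\hat\mu_y$ and $\hat\Phi$ for the objects that Step~1 attaches to it.
The same continuity shows that for every $\epsilon>0$ there is a neighbourhood
$\mathcal U$ of $\hat\bq$ such that, for all large $t$ with $\bq_t\in\mathcal U$,
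\begin{equation}\label{eq:near}
  \bigl|\sigma_v(q_{v,t+1})(y)-\lambda_{v,t}-\hat h_v(y)\bigr|\leq\epsilon
  \qquad\text{for all }v,y .
\end{equation}

\emph{Step 3: responses that could invade have summable mass near $\hat\bq$.} Fix
$y$ with $\hat\mu_y>0$. Since $\mu(L(\log z(y)))=0$, there is an agent $v_0$ with
$\hat h_{v_0}(y)\neq L_{v_0}(\log z(y))$. Let $2\epsilon$ be the absolute
difference, and take $\mathcal U$ as in \eqref{eq:near}. For large $t$ with
$\bq_t\in\mathcal U$, equation \eqref{eq:foc} gives
\[
  \Bigl|\sum_ua_{v_0u}\bigl[g(s_{v_0u}+\tau_{v_0u,t})-g(s_{v_0u})\bigr]\Bigr|
  \geq\epsilon .
\]
So $|\tau_{v_0u,t}|\geq\tau_0$ for some $u\in N_{v_0}$, with $\tau_0>0$
independent of $t$. By \eqref{eq:key}, $b_{v_0,t+1}\leq CE_t$ at all such times.

Next, \eqref{eq:key} with threshold $\log2$ gives
$b_{u,t}\leq2b_{v,t+1}+C'E_t$ for all $t$, $v$ and $u\in N_v$. Following a path of
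length $m$ from $v_0$ to any agent $u$ yields
\[
  b_{u,t+1}\leq2^m\,b_{v_0,t+m+1}+2^mC'\sum_{j=1}^mE_{t+j}.
\]
Since $\bq_{t+1}-\bq_t\to0$, there is a smaller neighbourhood $\mathcal U'$ of
$\hat\bq$ such that $\bq_t\in\mathcal U'$ implies $\bq_{t+m}\in\mathcal U$ for
large $t$. At those times $b_{v_0,t+m+1}\leq CE_{t+m}$. Therefore
$\ip{\pi}{\bq_{t+1}(y)}\leq C''\sum_{j=1}^mE_{t+j}$, and the right side is
summable in $t$.

\emph{Step 4: convergence.} Intersect the neighbourhoods $\mathcal U'$ over the
finitely many $y$ with $\hat\mu_y>0$. By \eqref{eq:lyap} at $\hat\bq$ and Step~3,
there is a summable sequence $e_t\geq0$ such that
\[
  \hat\Phi(\bq_{t+1})\leq\hat\Phi(\bq_t)+e_t\qquad
  \text{for all large }t\text{ with }\bq_t\in\mathcal U' .
\]
Take $\eta>0$ so small that $\{\hat\Phi\leq2\eta\}\subseteq\mathcal U'$. Because
$\hat\bq$ is a cluster point, there is a large $t_1$ with
$\hat\Phi(\bq_{t_1})\leq\eta$ and $\sum_{t\geq t_1}e_t\leq\eta$. By induction,
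$\hat\Phi(\bq_t)\leq2\eta$ for all $t\geq t_1$. As $\eta$ is arbitrary,
$\bq_t\to\hat\bq$. The limit is an equilibrium by Theorem~\ref{thm:rule}.
\proofend

\paragraph{Proof of Proposition~\ref{prop:guar}.}
Skewness of $K_v$ gives $\ip{p-q_v^*}{\sigma_v(q_v^*)}=G_v(p)/\beta_v$. Let $\bq$
be obtained from $\bq^*$ by giving the policy $p$ to every agent in $C$. By
\eqref{eq:equil},
\begin{equation}\label{eq:deviation}
  \sum_{v\in C}\frac{\pi_v}{\beta_v}G_v(p)\leq\mathcal D(\bq)-\mathcal D(\bq^*).
\end{equation}
For $C=V$ we have $\mathcal D(\bq)=0$, which gives~(a). In general, pairs inside
$C$ contribute nothing to $\mathcal D(\bq)$, and pairs outside $C$ are unchanged.
Each pair $v\in C$, $u\notin C$ adds at most $c_{vu}D_{\max}$. This gives~(b).

For~(c), inequality \eqref{eq:deviation} with $C=V$ and temperatures
$\theta\beta_v$ gives $\mathcal D(\bq^*)=O(1/\theta)$. By lower semicontinuity a
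cluster point has zero disagreement. It is a consensus, since the network is
connected. The inequality in~(a) is unaffected by a common factor in the weights
and passes to the limit. At a consensus it is the stated conclusion.

For~(d), consider unanimity on a response $y$. Some agent strictly prefers some
other response $y'$. So there is $z>0$ with $\ip{\rho(y')-\rho(y)}{z}_\pi>0$, where
$\rho$ is computed at $\theta=1$. At temperatures $\theta\beta_v$, the net signal
of $y'$ at this rest point is $(\rho(y')-\rho(y))/\theta$. Since $\Psi(z)$ is
finite, $\mu(h(y'))>0$ for small $\theta$. By Lemma~\ref{lem:kkt}(b), no unanimous
profile is then an equilibrium. The common support of an equilibrium therefore has
at least two elements.
\proofend

\begin{thebibliography}{99}

\bibitem[Amari(2009)]{amari2009}
S.~Amari. $\alpha$-divergence is unique, belonging to both $f$-divergence and
Bregman divergence classes. \emph{IEEE Transactions on Information Theory},
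55(11), 2009.

\bibitem[Auslender and Haddou(1995)]{auslender1995}
A.~Auslender and M.~Haddou. An interior-proximal method for convex linearly
constrained problems and its extension to variational inequalities.
\emph{Mathematical Programming}, 71, 1995.

\bibitem[B\"urger(2014)]{burger2014}
R.~B\"urger. A survey of migration-selection models in population genetics.
\emph{Discrete and Continuous Dynamical Systems B}, 19(4), 2014. arXiv:1309.2576.

\bibitem[Csisz\'ar(1991)]{csiszar1991}
I.~Csisz\'ar. Why least squares and maximum entropy? An axiomatic approach to
inference for linear inverse problems. \emph{Annals of Statistics}, 19(4), 1991.

\bibitem[Falahati et~al.(2026)]{falahati2026}
A.~Falahati, M.~Mohammadi Amiri, K.~Larson and L.~Golab. Curated synthetic data
doesn't have to collapse: A theoretical study of generative retraining with
pluralistic preferences. arXiv:2605.07724, 2026.

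\bibitem[Ferbach et~al.(2024)]{ferbach2024}
D.~Ferbach, Q.~Bertrand, A.~J. Bose and G.~Gidel. Self-consuming generative models
with curated data provably optimize human preferences. In \emph{NeurIPS}, 2024.

\bibitem[Fishburn(1984)]{fishburn1984}
P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons.
\emph{Review of Economic Studies}, 51(4), 1984.

\bibitem[Genest(1984)]{genest1984}
C.~Genest. A characterization theorem for externally Bayesian groups.
\emph{Annals of Statistics}, 12(3), 1984.

\bibitem[Hirsch and Smith(2005)]{hirsch2005}
M.~W. Hirsch and H.~Smith. Monotone maps: A review. \emph{Journal of Difference
Equations and Applications}, 11, 2005.

\bibitem[Iusem et~al.(1994)]{iusem1994}
A.~N. Iusem, B.~F. Svaiter and M.~Teboulle. Entropy-like proximal methods in
convex programming. \emph{Mathematics of Operations Research}, 19(4), 1994.

\bibitem[Munos et~al.(2024)]{munos2024}
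R.~Munos, M.~Valko, D.~Calandriello, et~al. Nash learning from human feedback. In
\emph{ICML}, 2024.

\bibitem[Orabona(2026)]{orabona2026}
F.~Orabona. Last-iterate convergence of optimistic multiplicative weight update.
arXiv:2606.11773, 2026.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Teboulle(1997)]{teboulle1997}
M.~Teboulle. Convergence of proximal-like algorithms. \emph{SIAM Journal on
Optimization}, 7(4), 1997.

\bibitem[Vanhaesebrouck et~al.(2017)]{vanhaesebrouck2017}
P.~Vanhaesebrouck, A.~Bellet and M.~Tommasi. Decentralized collaborative learning
of personalized models over networks. In \emph{AISTATS}, 2017.

\bibitem[Vojnovi\'c(2026)]{vojnovic2026}
M.~Vojnovi\'c. Aggregation rules induced by KL-regularised preference dynamics on
networks. arXiv:2611.30941, 2026.

\bibitem[Vojnovi\'c and Yun(2025)]{vojnovic2025}
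M.~Vojnovi\'c and S.-Y. Yun. What is the alignment objective of GRPO?
arXiv:2502.18548, 2025.

\bibitem[Wang et~al.(2024)]{wang2024}
C.~Wang, Y.~Jiang, C.~Yang, H.~Liu and Y.~Chen. Beyond reverse KL: Generalizing
direct preference optimization with diverse divergence constraints. In
\emph{ICLR}, 2024.

\bibitem[Wei et~al.(2026)]{wei2026}
X.~Wei, Y.~Zhang and X.~Zhang. Stability and diversity of networked self-consuming
generative ecosystems. arXiv:2610.09409, 2026.

\end{thebibliography}

\end{document}
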